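# Generalized mean field inference misplaces the lattice Ising transition for every balanced partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized mean field (GMF) inference treats disjoint clusters exactly, and one might expect large, well-chosen clusters to remove the false phase transition of naive mean field. We show that they do not. For the nearest-neighbor Ising ferromagnet on large tori of any dimension $d\ge2$, there is a fixed temperature interval in the disordered phase where GMF predicts spontaneous magnetization for every partition with no cluster larger than half the system. The interval does not depend on the sizes or shapes of the clusters. In the same interval, belief propagation across the cut edges has an unstable symmetric fixed point. We also determine the best marginal error that clusters of at most $s$ nodes can achieve as the external field vanishes. It has order $s^{-1/d}$ in this interval, and order $s^{-1/16}$ at the planar critical point when $s$ is at most a twentieth of the system. The GMF results rest on a comparison theorem for attractive binary models on arbitrary graphs.

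## 1 Introduction

Can a good choice of clusters make a mean field approximation qualitatively correct? Structured mean field methods retain part of the dependence in a graphical model (Wiegerinck, 2000), and the GMF algorithm retains all of it within disjoint clusters (Xing et al., 2003). Xing, Jordan and Russell (2004) bounded the resulting Kullback-Leibler divergence by the weight of the cut, and proposed choosing the clusters by a balanced MinCut. They observed that tighter bounds went with better marginals, and left open how to choose clusters for the marginals themselves.

The natural test is the Ising ferromagnet, where naive mean field predicts order at temperatures at which there is none. On a lattice, large boxes cut a vanishing fraction of the edges, so the GMF free energy per node converges to the true one. It is tempting to conclude that the predicted transition converges too. Indeed, the related criteria of Simon (1980), Lieb (1980) and Duminil-Copin and Tassion (2016), which center a box on each node, do recover the critical point. For the classical limit of cellular dynamical mean field theory, Biroli et al. (2004) argue that boundary terms become unimportant for large clusters, and describe one dimension as pathological.

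The closest earlier work points the other way. Frischat and Kühn (1995) found numerically that a variational approximation built from open planar strips has transition temperatures tending to about 2.64, whereas the true value is about 2.27. They related this to the surface susceptibility through finite-size scaling. Their analysis concerns particular planar geometries. It leaves open whether other cluster shapes, or other dimensions, behave better.

In this paper we prove that no balanced partition removes the discrepancy, in any dimension $d\ge2$. We first show, on an arbitrary graph, that the GMF means dominate those of the exact model with an added self-reinforcing field on the cut. We then show that near the lattice critical point every balanced cut responds strongly enough to sustain this field. We extend the obstruction to belief propagation between clusters, derive matching bounds on the marginal error, and show that a nearly optimal GMF bound can force inaccurate marginals.

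## 2 The GMF algorithm for attractive models

Let $(V,E)$ be a graph with $n$ nodes, and consider

$$p(\sigma)\propto\exp\Big\{\sum_{uv\in E}\theta_{uv}\sigma_u\sigma_v+\sum_u h_u\sigma_u\Big\},\qquad \sigma\in\{-1,1\}^V,\quad \theta_{uv}>0. \tag{1}$$

We write $M_u(h)$ for the exact mean of $\sigma_u$, and $G(u,v)$ for the exact expectation of $\sigma_u\sigma_v$ at $h=0$. The principal submatrix of $G$ on a set $\Gamma$ is $G_\Gamma$, and $\|G_\Gamma\|$ is its largest eigenvalue. Inequalities between vectors are coordinatewise.

Given a partition $\mathcal C$ of $V$, let $\partial\mathcal C$ be the set of edges joining different clusters. Their endpoints are the *cut nodes*. GMF maximizes the lower bound

$$\mathcal L(q)=\mathbb E_q\Big[\sum_{uv}\theta_{uv}\sigma_u\sigma_v+\sum_u h_u\sigma_u-\log q(\sigma)\Big]$$

on the log partition function, over distributions $q=\prod_{C\in\mathcal C}q_C$. Put $m_u=\mathbb E_q\sigma_u$. The GMF equations say that $q$ is the model (1) with the cut edges deleted and with fields

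$$H_u=h_u+\sum_{v:\,uv\in\partial\mathcal C}\theta_{uv}m_v. \tag{2}$$

We call a solution *positive* if $m\ge0$.

**Lemma 1**: *If $h>0$, every global maximizer of $\mathcal L$ is a positive solution. So is the limit of the cyclic GMF iteration started from $m=0$.*

All proofs are in the Appendix.

## 3 Bounds on GMF marginals

Let $w_u=\sum_{v:\,uv\in\partial\mathcal C}\theta_{uv}^2$. For a nonempty set $\Gamma$ of cut nodes, define the *cut susceptibility* $\lambda(\Gamma)$ to be the largest eigenvalue of

$$\big(\sqrt{w_uw_v}\,G(u,v)\big)_{u,v\in\Gamma}.$$

Let $\Theta$ be the symmetric matrix of the couplings on cut edges.

**Theorem 1 (GMF bound on marginals)**: *Suppose that $h>0$ and $h_u+\sum_v\theta_{uv}\le b$ for every $u$. Put $\gamma=e^{-12b}/2$. For every partition and every positive solution $m$, there is a field $g\ge0$ such that the exact means $\mu=M(h+g)$ satisfy*

$$m_u\ge\mu_u,\qquad g_u\ge\gamma w_u\mu_u\qquad(u\in V). \tag{3}$$

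*For every nonempty set $\Gamma$ of cut nodes,*

$$\gamma\sum_{u\in\Gamma}w_u\mu_u\ \ge\ \log\big(\gamma\lambda(\Gamma)\big). \tag{4}$$

*Conversely, if $G\Theta$ has spectral radius less than one, then $m\le(I-G\Theta)^{-1}Gh$.*

The field $g$ plays the role of the Onsager reaction term (Thouless et al., 1977). A node influences its neighbor across the cut, and GMF counts the returning influence as new evidence. That naive mean field overestimates the magnetization is classical (Pearce, 1981). What we need is the lower bound on the excess field in (3).

The right side of (4) stays fixed as $h$ tends to zero. A sufficiently large cut susceptibility therefore forces spontaneous magnetization, however small the fraction of edges cut.

## 4 Variable clustering on the lattice

From now on the graph is the nearest-neighbor torus $(\mathbb Z/N\mathbb Z)^d$, with $d\ge2$ and $n=N^d$. Let $\beta_c$ be the critical coupling on $\mathbb Z^d$. An *$s$-partition* is a partition whose clusters have at most $s$ nodes, where $1\le s\le n/2$. Clusters need not be connected or equal in size. Every equipartition into two or more clusters is included.

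### 4.1 Susceptibility of a balanced cut

**Proposition 1**: *For every $d\ge2$ and $\Lambda>0$ there are $R$, $N_0$, $c>0$ and $\beta_*\in[\beta_c/2,\beta_c)$ with the following property. If $N\ge N_0$ and all couplings are at least $\beta_*$, then for every $s$-partition there are at least $c\,n s^{-1/d}$ disjoint cubes of side $R$, each containing a set $\Gamma$ of cut nodes with $\|G_\Gamma\|\ge\Lambda$.*

Critical correlations decay no faster than $r^{1-d}$, and a separating surface has at least order $r^{d-1}$ nodes at scale $r$. Each scale therefore contributes a constant. The proof shows that these contributions accumulate even when the surface is irregular.

### 4.2 Spurious order

**Theorem 2 (no partition recovers the transition)**: *For every $d\ge2$ there are $\beta_*<\beta_c$, $N_0$ and $a>0$, depending only on $d$, with the following property. Let $N\ge N_0$, let every coupling lie in $[\beta_*,\beta_c]$, and let $0<h_u\le1$ for all $u$. For every $s$-partition, every positive GMF solution has $m_u\ge a$ at no fewer than $a\,n s^{-1/d}$ cut nodes.*

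For a uniform coupling $\beta\in[\beta_*,\beta_c)$, the exact means tend to zero with $h$, uniformly in $N$, and correlations decay exponentially. GMF nevertheless remains magnetized, even with only two clusters of $n/2$ nodes each.

Averaging $q$ with its spin flip does not repair the pairwise marginals. Any two of the nodes in the theorem have $\mathbb E_q\sigma_u\sigma_v\ge m_um_v\ge a^2$, whatever their distance.

### 4.3 Belief propagation across the cut

Belief propagation removes the immediate echo along an edge, so it is a natural remedy to try. Take a uniform coupling $\beta$ and $h=0$, and put $t=\tanh\beta$. Each directed cut edge carries a message $\nu_{u\to v}$. Its update is the exact mean of $\sigma_u$ in the cluster of $u$, when every incoming edge $x\to y$ other than $v\to u$ contributes the field $\operatorname{artanh}(t\nu_{x\to y})$ at $y$. The zero messages form a fixed point with the correct single-node marginals.

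**Theorem 3 (instability of cluster belief propagation)**: *The constants $\beta_*$ and $N_0$ in Theorem 2 can be chosen so that, for every $\beta>\beta_*$, every $N\ge N_0$ and every $s$-partition, the Jacobian of this update at zero has spectral radius greater than one.*

## 5 Consequences for accuracy

In this section the coupling is uniform, and $\beta_*$ and $N_0$ are as above. Constants depend only on $d$ unless indicated.

### 5.1 Single-node marginals

Let a uniform field $h$ decrease to zero. The exact means vanish, so the limiting average $\ell_1$ error of the marginals is the limit of $n^{-1}\sum_um_u$. Let $e(\mathcal C)$ be any limit point of this quantity along positive solutions.

The *box partition* divides each axis into $\lceil N/\ell\rceil$ intervals of length at most $\ell=\lfloor s^{1/d}\rfloor$.

**Theorem 4 (optimal marginal error)**: *Let $N\ge N_0$.*

*(a) If $\beta_*\le\beta<\beta_c$, every $s$-partition has $e(\mathcal C)\ge c\,s^{-1/d}$, and the box partition has $e(\mathcal C)\le C_\beta\, s^{-1/d}$.*

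*(b) If $d=2$, $\beta=\beta_c$ and $s\le n/20$, every $s$-partition has $e(\mathcal C)\ge c\,s^{-1/16}$, and the box partition has $e(\mathcal C)\le C s^{-1/16}$.*

Boxes minimize the cut up to a constant factor, so in these regimes the theorem supports minimal cuts for the marginals as well. The achievable accuracy can still be poor. At the planar critical point, boxes have divergence $O(s^{-1/2})$ per node, but marginal error $\varepsilon$ requires clusters with order $\varepsilon^{-16}$ nodes.

### 5.2 Bounds on the log partition function

At $h=0$, let $q_0$ be the model with its cut edges deleted. Its single-node marginals are exact. The next result shows that every nearly optimal GMF distribution does worse on marginals, whether or not it is a fixed point.

**Theorem 5 (tight bounds force marginal error)**: *Let $N\ge N_0$, $h=0$ and $\beta_*<\beta\le\beta_c$. There is $c>0$ such that, with $\Delta=c(\beta-\beta_*)\,n s^{-1/d}$, every $s$-partition satisfies*

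$$\max\mathcal L\ \ge\ \mathcal L(q_0)+\Delta.$$

*Every cluster-factorized $q$ with $\mathcal L(q)\ge\max\mathcal L-\Delta/2$ has $\sum_um_u^2\ge\Delta/(2d\beta)$.*

## 6 Discussion

We have shown that optimizing over disjoint clusters cannot bring the GMF transition to the Ising critical point on the lattice. The weight of the cut controls the free energy, but the onset of order depends on an eigenvalue, which a bounded piece of the cut can make large. Bigger clusters make such pieces rarer without eliminating them. The average marginal error therefore tends to zero while the gap in the transition temperature persists.

Our proof gives no useful numerical value for $\beta_c-\beta_*$, and the best partition for the threshold is unknown. Theorem 1 applies to any attractive binary model, but Proposition 1 uses a correlation estimate for the nearest-neighbor lattice. We have not treated mixed couplings, overlapping clusters, or the tree-connected clusters suggested by Xing et al. (2004). The convergence of criteria based on centered boxes suggests that overlap is the more promising way around the obstruction.

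## A Published results used in the proofs

Brackets denote expectations in a finite Ising model with nonnegative couplings and fields. We write $\mu_u$ for means, $C_{uv}$ for covariances and $K_{xuv}$ for third cumulants.

**(F1)** Expectations of products of spins are nonnegative and nondecreasing in every coupling and field, and any two such products are positively correlated (Griffiths, 1967; Kelly and Sherman, 1968). In particular $G(x,y)\ge G(x,u)G(u,y)$. Increasing functions are also positively correlated, and conditional means increase with the conditioning spins (Fortuin et al., 1971).

Expanding the exponential in the numerator of $M_x(y)$ gives, for $y\ge0$,

$$M_x(y)\ \ge\ \frac{(Gy)_x}{\langle e^{y\cdot\sigma}\rangle_{h=0}}. \tag{5}$$

**(F2)** $K_{xuv}\le-2\mu_uC_{xu}C_{uv}\le0$ (Graham, 1982). For repeated indices this follows from $K_{uuv}=-2\mu_uC_{uv}$ and $\mu_u\ge C_{uv}\mu_v$.

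**(F3)** At zero field (Lebowitz, 1974),

$$\langle\sigma_x\sigma_y\sigma_u\sigma_v\rangle\le G(x,y)G(u,v)+G(x,u)G(v,y)+G(x,v)G(u,y).$$

**(F4)** On $\mathbb Z^d$ at $\beta_c$ and zero field, the limit of the free-boundary correlations is at least $c(1+|x-y|)^{1-d}$. This follows from Simon (1980) and Messager and Miracle-Solé (1977); see Duminil-Copin (2017). Distances are in the maximum norm.

**(F5)** Let $\pi(r)$ be the zero-field mean at the origin when all spins at distance at least $r$ are fixed to $+1$. For $\beta<\beta_c$ it decays exponentially (Aizenman et al., 1987; Duminil-Copin et al., 2019).

**(F6)** Let $d=2$ and $\beta=\beta_c$. Zero-field correlations on $\mathbb Z^2$ are at most $C(1+|x-y|)^{-1/4}$ (McCoy and Wu, 1973). The scaling limits of Chelkak et al. (2015) give $\pi(r)\le C(1+r)^{-1/8}$. They also give $\sum_{x\in Q}\langle\sigma_x\sigma_z\rangle\ge cL^{7/4}$ for every $z\in Q$, where $Q$ is the central square of side $L$ in a free-boundary square of side $3L$.

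## B Proofs of the bounds on GMF marginals

**Proof of Lemma 1.** Take $k$ copies $\sigma^1,\dots,\sigma^k$ of the model with its cut edges deleted. For each cut edge, add the interaction

$$\frac{\theta_{uv}}k\Big(\sum_i\sigma_u^i\Big)\Big(\sum_j\sigma_v^j\Big).$$

Let $Z_k$ be the partition function of this ferromagnet. If $q_C$ is the empirical distribution of the $k$ copies of cluster $C$, the total exponent is $k$ times the expectation of the exponent of (1) under $q=\prod_Cq_C$. There are polynomially many such $q$. Each arises from $\exp\{k\,\mathrm{Ent}(q)+O(\log k)\}$ configurations, where $\mathrm{Ent}$ is entropy. Hence $k^{-1}\log Z_k\to F(h):=\max\mathcal L$.

By (F1), $F$ is nondecreasing in each coordinate on $h\ge0$. Let $h'$ be $h$ with coordinate $u$ set to zero. Evaluating the bound for $h'$ at a maximizer for $h$ gives

$$F(h)\ge F(h')\ge F(h)-h_um_u,$$

so $m_u\ge0$. A maximizer is optimal in each factor and therefore solves (2).

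The GMF updates are monotone in $m$ and preserve nonnegativity, by (F1). Starting from zero, they increase to a positive solution. ■

**Proof of Theorem 1.** We interpolate between $q$ and the exact model, in the spirit of Plefka (1982). For $\tau\in[0,1]$, give each cut edge the coupling $\tau\theta_{uv}$. Let the fields start from (2) and evolve by

$$H_u'(\tau)=-\sum_{v:\,uv\in\partial\mathcal C}\theta_{uv}\big(\mu_v-\mu_uC_{uv}\big), \tag{6}$$

where the moments are those of the current model. The right side is smooth and bounded, so the solution exists on $[0,1]$. At time zero, $\mu(0)=m$.

Since $\operatorname{Cov}(\sigma_x,\sigma_u\sigma_v)=K_{xuv}+\mu_vC_{xu}+\mu_uC_{xv}$, we have

$$\mu_x'(\tau)=\sum_{uv\in\partial\mathcal C}\theta_{uv}\big(K_{xuv}+\mu_uC_{xu}C_{uv}+\mu_vC_{xv}C_{uv}\big).$$

As long as $H\ge0$, each summand is nonpositive: average (F2) with the version in which $u$ and $v$ are exchanged. Thus $\mu(\tau)$ is nonincreasing and at most $m$. Integrating (6) gives

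$$H_u(\tau)\ge h_u+\sum_{v:\,uv\in\partial\mathcal C}\theta_{uv}\Big[(1-\tau)m_v+\int_0^\tau\mu_uC_{uv}\,d\tau'\Big]\ge h_u>0. \tag{7}$$

By continuity no field reaches zero, so these statements hold throughout $[0,1]$. Also $H_u(0)\le b$ and $H_u'\le b$, so $H_u\le2b$.

Next we bound $C_{uv}$ on a cut edge. Given all other spins, the pair has coupling $J=\tau\theta_{uv}$ and two fields of magnitude at most $3b-\theta_{uv}$. Its normalizer $Z$ is at most $4e^{6b}$, so its covariance satisfies

$$8\sinh(2J)/Z^2\ge Je^{-12b}.$$

The two conditional means are increasing functions of the other spins, so they are positively correlated. Hence $C_{uv}(\tau)\ge\tau\theta_{uv}e^{-12b}$. Put $g=H(1)-h$ and $\mu=\mu(1)$. Since $\mu_u(\tau)\ge\mu_u$, Eq. (7) gives (3).

For (4), let $y_u=\gamma w_u\mu_u$ on $\Gamma$ and $y_u=0$ elsewhere, and put $Y=\sum_uy_u$. Since $h+g\ge y$, (F1) and (5) give

$$\mu_x\ge e^{-Y}\gamma\sum_{u\in\Gamma}G(x,u)w_u\mu_u.$$

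Let $f\ge0$ be an eigenvector for $\lambda(\Gamma)$. Multiply by $f_x\sqrt{w_x}$ and sum over $x\in\Gamma$. The factor $\sum_xf_x\sqrt{w_x}\mu_x$ appears on both sides and is positive because $h>0$. We obtain $1\ge e^{-Y}\gamma\lambda(\Gamma)$, which is (4).

Finally, (F2) makes each mean concave along a ray of nonnegative fields. Apply this to the model with its cut edges deleted, whose correlations are at most $G$. It gives $m\le G(h+\Theta m)$, and iteration proves the converse statement. ■

## C Proof of the cut susceptibility bound

A cube whose nodes are colored black and white is *$\alpha$-balanced* if each color has density at least $\alpha$. When $r$ divides its side $L$, we tile it by subcubes of side $r$. A *column* is a line of $L/r$ subcubes parallel to an axis.

**Lemma 2**: *Let a cube of side $L$ be $\alpha$-balanced, with $0<\alpha\le1/2$, and let $r$ divide $L$. In some direction, at least $\frac{\alpha^2}{4d}(L/r)^{d-1}$ columns each contain an $(\alpha/2)$-balanced cube of side $r$ if $r\ge2$, or an edge with differently colored ends if $r=1$.*

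**Proof.** Say that a subcube has type B if its black density is at least $\alpha/2$, and type W if its white density is at least $\alpha/2$. Every subcube has at least one type, and each type occurs in at least an $\alpha/2$ fraction of the subcubes. Call a column *good* if both types occur in it.

Choose two subcubes independently and uniformly. Move from the first to the second by changing one coordinate at a time. With probability at least $\alpha^2/4$, the first has type B and the second has type W. In that event some step goes from type B to type W, and so lies in a good column. The column of step $j$ is uniform among those in direction $j$. Hence some direction has a fraction at least $\alpha^2/(4d)$ of good columns.

For $r=1$, a good column contains the required edge. For $r\ge2$, slide a cube along the column, one lattice step at a time, from a type B position to a type W position. Its black density changes by at most $1/r\le1-\alpha$ per step, so it must visit $[\alpha/2,1-\alpha/2]$. ■

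**Proof of Proposition 1.** Let $R=2^J$, and let $B$ be a $(1/6)$-balanced cube of side $R$. Let $\Gamma$ be the set of endpoints of the edges inside $B$ whose ends differ in color. Put

$$\mathcal E=\sum_{x,y\in\Gamma}(1+|x-y|)^{1-d}.$$

Fix $r=2^j$ with $1\le j\le J$. By Lemma 2, $B$ contains at least $c(R/r)^{d-1}$ disjoint $(1/12)$-balanced cubes of side $r$. By Lemma 2 with subcubes of side one, each contains at least $cr^{d-1}$ nodes of $\Gamma$. So at least $c_1R^{d-1}r^{d-1}$ ordered pairs in $\Gamma$ are at distance less than $r$, where $c_1$ depends only on $d$.

Since $d\ge2$,

$$\sum_{j=1}^J2^{j(1-d)}\,\mathbf 1\{|x-y|<2^j\}\le2(1+|x-y|)^{1-d}.$$

Summing over pairs gives $\mathcal E\ge c_1JR^{d-1}/2$. All distances in $B$ are less than $R$, so also $\mathcal E\ge|\Gamma|^2R^{1-d}$. Multiplying these bounds,

$$\mathcal E/|\Gamma|\ \ge\ \sqrt{c_1J/2}. \tag{8}$$

Let $c_2$ be the constant in (F4), and choose $J$ so that $(c_2/2)\sqrt{c_1J/2}\ge\Lambda$. Correlations in a finite box are continuous in the coupling. By (F4) we can therefore choose a finite box around $B$, and then $\beta_*\in[\beta_c/2,\beta_c)$, so that its free-boundary correlations at $\beta_*$ are at least $(c_2/2)(1+|x-y|)^{1-d}$ for all $x,y\in B$. These choices do not depend on the coloring.

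For large $N_0$ this box is a subgraph of the torus, and (F1) transfers the bound to $G$. Testing $G_\Gamma$ on the constant vector and using (8) gives $\|G_\Gamma\|\ge\Lambda$.

It remains to find balanced cubes. Let $L$ be the least multiple of $R$ with $L^d\ge3s/2$. Then $L\le(R+2)s^{1/d}$. Since $s\le n/2$, we also have $L\le N$ once $N_0$ is large. The torus thus contains at least $n/(2L)^d$ disjoint cubes $Q$ of side $L$.

No cluster occupies more than two thirds of such a $Q$. If some cluster occupies at least a third, color it black. Otherwise color clusters black one at a time until a third of $Q$ is black. Color the remaining clusters white. Then $Q$ is $(1/3)$-balanced, and every edge with differently colored ends is a cut edge.

Lemma 2 gives at least $(L/R)^{d-1}/(36d)$ cubes of side $R$ that are $(1/6)$-balanced and lie in distinct parallel columns of $Q$. Summing over $Q$ completes the proof. ■

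## D Proofs of the theorems on spurious order

Put $b=1+2d\beta_c$, $\gamma=e^{-12b}/2$ and $t_0=\tanh(\beta_c/2)$. We apply Proposition 1 with

$$\Lambda=\max\Big\{\frac{8}{\gamma\beta_c^2},\ 16\cdot3^d\,t_0^{-15}\Big\}.$$

**Proof of Theorem 2.** Every cut node has $\beta_c^2/4\le w_u\le2d\beta_c^2$. For each set $\Gamma$ from Proposition 1 we therefore have $\gamma\lambda(\Gamma)\ge2$. Since $|\Gamma|\le R^d$, Eqs. (3) and (4) give a node $u\in\Gamma$ with

$$g_u\ \ge\ \gamma w_u\mu_u\ \ge\ g_0:=R^{-d}\log2. \tag{9}$$

At this node, $m_u\ge\mu_u\ge g_0/(2d\gamma\beta_c^2)$. The cubes are disjoint, so these nodes are distinct. ■

**Proof of Theorem 3.** Let $G_0$ be the correlation matrix with the cut edges deleted. The derivative of $\nu_{u\to v}$ with respect to $\nu_{x\to y}$ is $tG_0(y,u)$, except that it is zero when $x\to y$ is $v\to u$. By (F1), increasing $\beta$ from $\beta_*$ multiplies every entry by at least $\tanh\beta/\tanh\beta_*>1$. It therefore suffices to show that the spectral radius is at least one at $\beta=\beta_*$. Suppose it is less than one.

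Consider a zero-field model with correlation matrix $A$, together with some *links* and *loops*. A link is an edge that can be traversed in either direction with weight $t$. A loop is a step $u\to u$ with weight $\eta=t_0^{11}/16$. Let $W$ be the sum of

$$A(x,a_1)\,\omega_1\,A(b_1,a_2)\cdots\omega_k\,A(b_k,y)$$

over all $x,y$ and all finite sequences of steps $a_i\to b_i$, with weights $\omega_i$, in which no link is immediately followed by its reverse. The empty sequence contributes $A(x,y)$.

Initially $A=G_0$, the links are the cut edges, and there are no loops. By our supposition, $W<\infty$.

We now move the links into the model one at a time. When moving $uv$, let $\rho=A(u,v)$, and add a new loop at $u$ if $\rho\ge t_0^3$. We claim that $W$ does not increase.

Let $A'$ be the new correlation matrix, and put

$$S(x,y)=A(x,u)A(v,y)+A(x,v)A(u,y).$$

Adding the edge multiplies the density by a constant times $1+t\sigma_u\sigma_v$. By (F3),

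$$A'(x,y)\le A(x,y)+\frac t{1+t\rho}S(x,y). \tag{10}$$

If a loop is added, (F1) gives $A'(x,u)\le A(x,u)+A(x,v)\le2A(x,u)/\rho$, and similarly $A'(u,y)\le2A(v,y)/\rho$. Hence

$$\sum_{k\ge1}\eta^kA'(x,u)A'(u,y)\le\frac{8\eta}{\rho^2}S(x,y)\le\frac{t^2\rho}{2}S(x,y)\le\Big(t-\frac t{1+t\rho}\Big)S(x,y). \tag{11}$$

Group the sequences according to their steps other than the link $uv$ and the new loop. Within a group, the sum factors over the gaps before, between and after those steps. Consider a gap from $x$ to $y$. Let $\delta=0$ if leaving it empty would create an immediate reversal, and $\delta=1$ otherwise.

Before the move, the gap contributes at least $\delta A(x,y)+tS(x,y)$. After the move, it contributes $\delta A'(x,y)$, plus the left side of (11) if a loop was added. Eqs. (10) and (11) prove the claim.

At the end, $A=G$ and no links remain. If $U$ is the set of nodes carrying loops, finiteness of $W$ implies $\eta\|G_U\|<1$.

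Every cut edge lies on a unit square. When the last cut edge of that square was moved, its other three edges were already in the model. At that time $\rho\ge t_0^3$ by (F1), so a loop was added. Each cut node $x$ therefore shares a unit square with some node $\varphi(x)\in U$.

By (F1), $G(\varphi(x),\varphi(y))\ge t_0^4G(x,y)$, and each node has at most $3^d$ preimages under $\varphi$. Take a set $\Gamma$ from Proposition 1, and sum a nonnegative top eigenvector of $G_\Gamma$ over these preimages. The resulting test vector gives

$$\|G_U\|\ge3^{-d}t_0^4\Lambda\ge1/\eta,$$

a contradiction. ■

## E Proofs of the accuracy theorems

**Proof of Theorem 4.** For the upper bounds, let the *depth* of $x$ be the largest $r$ such that $x+[-r,r]^d$ lies in its box. At most a $4d/\ell$ fraction of the nodes have any given depth. At depth $r$, no node within distance $r-1$ receives a field from the cut. Fixing the more distant spins to $+1$ can only increase the mean, so

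$$e(\mathcal C)\le\frac{4d}\ell\sum_{r=0}^{\ell}\pi(r).$$

Both upper bounds follow from (F5) and (F6). The lower bound in (a) follows from Theorem 2.

For the lower bound in (b), use the squares $Q$ of side $L$ from the proof of Proposition 1. They cover at least a quarter of the torus. Since $s\le n/20$, we have $3L\le N$ for large $N_0$.

By (9), each $Q$ contains $k\ge L/(72R)$ nodes $z_1,\dots,z_k$ with $g_{z_i}\ge g_0$, lying in distinct parallel columns. Order them by column, so that $|z_i-z_j|\ge|i-j|$.

Work in the free-boundary, zero-field model on the concentric square of side $3L$, and let $X=\sum_i\sigma_{z_i}$. By (F1) and (F6),

$$1\le v:=\langle X^2\rangle\le Ck^{7/4}.$$

Put $\xi=g_0/\sqrt v\le g_0$. By (F2), the variance of $X$ does not increase when a positive field is applied to the $z_i$. Thus $\langle e^{\xi X}\rangle\le e^{\xi^2v/2}\le e^{1/2}$. Using (3), (F1), (5) and (F6),

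$$\sum_{x\in Q}m_x\ \ge\ e^{-1/2}\xi\sum_{x\in Q}\langle\sigma_xX\rangle\ \ge\ c\,k^{1/8}L^{7/4}\ \ge\ c'L^{15/8}.$$

Summing over $Q$ and using $L\le(R+2)\sqrt s$ gives $n^{-1}\sum_xm_x\ge c\,s^{-1/16}$ for all $0<h\le1$. ■

**Proof of Theorem 5.** Lower the couplings on the cut to $\beta_*$ and apply a uniform field $h\in(0,1]$. Let $\mathcal L'$ be the bound for this model, and let $q$ maximize it. The means of $q_0$ vanish, so $\mathcal L'(q)\ge\mathcal L'(q_0)=\mathcal L(q_0)$.

By Lemma 1 and Theorem 2, at least $a\,ns^{-1/d}$ cut nodes have $m_u\ge a$. A neighbor $v$ of such a node across the cut has $m_v\ge\tanh(\beta_*a)$, by (2) and (F1). Therefore

$$\begin{aligned}
\mathcal L(q)&=\mathcal L'(q)-h\sum_um_u+(\beta-\beta_*)\sum_{uv\in\partial\mathcal C}m_um_v\\
&\ge\mathcal L(q_0)-hn+\tfrac12a^2\tanh(\beta_*a)\,(\beta-\beta_*)\,ns^{-1/d}.
\end{aligned}$$

Letting $h\downarrow0$ proves the first assertion.

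For any cluster-factorized $q$, the Gibbs variational principle for the model with its cut edges deleted gives

$$\mathcal L(q)\le\mathcal L(q_0)+\beta\sum_{uv\in\partial\mathcal C}m_um_v\le\mathcal L(q_0)+d\beta\sum_um_u^2.$$

The second assertion follows. ■
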